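# GFlowNet Training under Gradient Noise: Exact Equilibrium and Mode Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

On-policy training of Generative Flow Networks (GFlowNets) is suspected of getting trapped because of the variance of its gradient estimates. We show that variance alone can do this, even when the objective has no spurious critical point. Throughout, the step size is constant, the backward policy is fixed, and observed log-rewards carry independent additive noise. For realizable log-linear trajectory models with equal-norm features, we find the long-run law of the parameters in closed form. The formula is exact at every step size for a normalized two-sample update with Gaussian noise, and it holds for general batches in a small-step diffusion limit. Two samples from the trained policy behave like two target samples that attract each other, with a strength $\kappa$ proportional to step size times noise variance. A single softmax collapses sharply when $\kappa$ passes the collision entropy of the target, and the surviving object is chosen in proportion to the *squared* reward. For the usual per-state softmax tables, in the diffusion limit, large $\kappa$ causes collapse on every finite graded DAG. In the same limit, every fixed $\kappa>0$ drives the total variation error to one on large hyper-grids with a bounded reward ratio, backward probabilities bounded below, and a separate first stopping decision. Finally, adding a likelihood-ratio acceptance test to the two-sample log-linear update makes the time-averaged sampler converge exactly to the target, whatever the variance of the Gaussian noise.

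## 1. Introduction

A GFlowNet builds a combinatorial object $x$ by walking along a directed acyclic graph (DAG), and is trained so that $x$ appears with probability proportional to a reward $R(x)$ (Bengio et al., 2021). Its purpose is to keep all the modes of $R$. Training compares a forward distribution over trajectories with a backward one, most often through the Trajectory Balance (TB) objective (Malkin et al., 2022).

When trajectories come from the current forward policy, the expected TB gradient is the gradient of a KL divergence (Malkin et al., 2023). Niu et al. (2024) wrote this divergence as an accumulated, policy-dependent reward and derived policy-based training methods from it. These methods need no exploratory sampler, and depend instead on the quality of the gradient estimate. The authors closed with the concern that, on very large state spaces, the variance of that estimate may trap training in local optima.

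Existing guarantees do not decide this question. The bound of Niu et al. (2024) controls the gradient norm, which is also small at a collapsed policy. Hu et al. (2026) obtain accuracy bounds with decreasing steps, uniform coverage and a uniformly conditioned Fisher matrix, and collapse destroys the last two properties. The difficulty is that the policy controls its own noise. A policy that noise has made nearly deterministic receives almost no further signal, so an expansion around the optimum misses the phenomenon.

We analyze this feedback globally, for constant steps and independent additive noise. With step size $\alpha$, noise variance $\sigma^2$ and effective batch size $B'$, the long-run behavior depends on $\kappa=\alpha\sigma^2/(2B')$. Our contributions are as follows.

- For realizable log-linear models with equal-norm features, we compute the equilibrium of on-policy training. The result is exact for a normalized two-sample update with Gaussian noise (Theorem 3.1), and holds for general batches and noise in the diffusion limit (Theorem 3.2).
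- From this equilibrium we derive a sharp collapse threshold, exponentially long traps, and a bound showing how the backward policy decides which trajectories survive (Theorems 3.3 and 3.4). The objective in these models has a single critical point.
- For per-state softmax tables in the diffusion limit, we prove collapse at large $\kappa$ on every graded DAG (Theorem 3.5). We also prove failure at every fixed $\kappa>0$ on large hyper-grids, under the conditions of Section 4.1 (Theorem 3.6 and Corollary 4.1).
- In the setting of Theorem 3.1, we give an acceptance test that removes the long-run bias exactly and does not use $\sigma$ (Theorem 3.7).

## 2. Preliminaries

### 2.1 GFlowNets

Let $\mathcal G=(\mathcal S,\mathcal A)$ be a finite graded DAG with at least two complete trajectories. Each trajectory $\tau=(s_0\to\dots\to s_T)$ runs from the initial state to the final state, and $x=s_{T-1}$ is the object it generates. The reward is positive and the target is $P^*(x)=R(x)/Z^*$. We fix a positive Markov backward policy and write $P_B(\tau)=P^*(x)P_B(\tau|x)$.

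The forward policy has trajectory law $P_\theta$ and terminal law $P_\theta^\top$. The training objective is
$$J(\theta)=D_{KL}(P_\theta,P_B).$$
Up to the offset $\log Z-\log Z^*$, where $Z$ is the total flow estimator, this is the expected accumulated reward of Niu et al. (2024). For a distribution $p$, we write $H(p)$ for its Shannon entropy and $H_2(p)=-\log\sum_x p(x)^2$ for its collision entropy.

### 2.2 GFlowNet Training with Noisy Returns

Each iteration draws $\tau_1,\dots,\tau_B$ independently from $P_\theta$ and observes
$$\ell_i=\log\frac{P_\theta(\tau_i)}{R(x_i)P_B(\tau_i|x_i)}+\xi_i .$$
The $\xi_i$ are i.i.d., independent of the trajectories and of the past, with mean zero and variance $\sigma^2$. The gradient estimate is
$$\hat g=\frac1B\sum_{i=1}^B(\ell_i-b_i)\nabla_\theta\log P_\theta(\tau_i).\tag{1}$$
We allow two baselines, both of which give $\mathbb E\hat g=\nabla J$.

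- **TB baseline.** Here $b_i=-\log Z$ is determined by the past and stays in a fixed bounded interval. We set $B'=B$.
- **Leave-one-out baseline.** Here $B\ge2$ and $b_i$ is the mean of the other returns (Kool et al., 2019; Richter et al., 2020). We set $B'=B-1$.

The noise may come from a stochastic reward. It also arises from a deterministic reward on a large space that the model cannot fit. For example, append to $x$ a suffix $z$ drawn uniformly from $M$ values. Let the reward be $R(x)e^{\sigma g(x,z)}$, where the standard Gaussians $g(x,z)$ are drawn independently, once. Averaged over this draw, the first $n$ samples can be coupled to our noise model unless a suffix repeats, which has probability at most $n^2/M$. Section 4.2 gives a second example.

### 2.3 Policy Parameterizations

**Definition 2.1 (Log-linear model).** Let $\phi(\tau)\in\mathbb R^d$ be features with $\|\phi(\tau)\|=r$ for all $\tau$, not all equal. A realizable log-linear model is
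$$P_\theta(\tau)=\frac{P_B(\tau)e^{\theta\cdot\phi(\tau)}}{\Phi(\theta)},\qquad \Phi(\theta)=\sum_\tau P_B(\tau)e^{\theta\cdot\phi(\tau)}.$$

Here $\theta$ is the difference between the learner's weights and the unknown optimal weights. There are three main examples.

- **Single softmax.** Each object has one trajectory, and $\phi$ is one-hot.
- **Edge weights.** On any graded DAG, let $\phi(\tau)$ be the indicator of the edges of $\tau$, so that $r^2=T$. This family contains every positive Markov trajectory law. Its forward policy is computed by dynamic programming.
- **Other features on a sphere.** Translating all features changes nothing, so the sphere may have any center. This includes $\pm1$ features and every affinely independent family.

Projecting onto the span of the differences $\phi(\tau)-\phi(\tau')$ preserves the policies, the updates and the equality of norms. We therefore assume that these differences span $\mathbb R^d$. The Fisher matrix $\mathcal I(\theta)=\mathrm{Cov}_{P_\theta}(\phi)$ is then positive definite, and
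$$\nabla J(\theta)=\mathcal I(\theta)\,\theta.\tag{2}$$
Thus $\theta=0$ is the only critical point. Gradient flow strictly decreases $\|\theta\|$ and converges to $0$.

**Definition 2.2 (Tabular model).** Each state $s$ has its own logit vector $\theta_s$, and its forward policy is $\mathrm{softmax}(\theta_s)$.

## 3. Policy Gradients under Persistent Noise

We first solve a two-sample update exactly and extend the solution to general batches. We then derive its consequences, treat the tabular model, and remove the bias.

### 3.1 Exact Equilibrium

For $B=2$, the leave-one-out estimate is $\frac12(\ell_1-\ell_2)v$, where $v=\phi(\tau_1)-\phi(\tau_2)$.

> **Algorithm 1: Two-sample on-policy training**
>
> **Require:** step size $\alpha>0$ and exponent $\gamma\in[0,1]$. Repeat:
>
> 1. Draw $\tau_1,\tau_2\sim P_\theta$ independently and observe $\ell_1,\ell_2$.
> 2. Set $\displaystyle\theta'=\theta-\frac{\alpha}{1+\alpha\|v\|^2/4}\cdot\frac{\ell_1-\ell_2}{2}\,v$.
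> 3. Replace $\theta$ by $\theta'$ with probability $\displaystyle\min\Big\{1,\Big(\frac{P_{\theta'}(\tau_1)P_{\theta'}(\tau_2)}{P_\theta(\tau_1)P_\theta(\tau_2)}\Big)^{\gamma}\Big\}$.

Ordinary training is $\gamma=0$, where every update is accepted. For a single softmax, $\|v\|^2=2$ whenever $v\ne0$. Ordinary training is then plain stochastic gradient descent (SGD) with the constant step $\alpha/(1+\alpha/2)$.

Write $\Delta(\tau,\tau')=\frac12\|\phi(\tau)-\phi(\tau')\|^2$.

**Theorem 3.1.** *Run Algorithm 1 on a log-linear model with Gaussian noise, and let $\kappa=\alpha\sigma^2/2>0$.*

*(a) The iterates form a Markov chain that is reversible with respect to*
$$\nu_\gamma(d\theta)\propto\Phi(\theta)^{2-2\gamma}\,e^{-\|\theta\|^2/(2\kappa)}\,d\theta.\tag{3}$$
*From every initial point, their law converges to $\nu_\gamma$ in total variation, and time averages of $\nu_\gamma$-integrable functions converge almost surely.*

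*(b) If $\theta\sim\nu_0$ and $\tau_1,\tau_2$ are independent samples from $P_\theta$, then the pair has law*
$$Q(\tau_1,\tau_2)\propto P_B(\tau_1)P_B(\tau_2)\,e^{-\kappa\Delta(\tau_1,\tau_2)}.\tag{4}$$
*Given the pair, $\theta\sim\mathcal N\big(\kappa(\phi(\tau_1)+\phi(\tau_2)),\kappa\,\mathrm{Id}\big)$.*

*(c) List the trajectories of a stationary run with $\gamma=0$ in the order drawn. Any two consecutive entries have law $Q$, even when an update separates them.*

The proof is given in Appendix A.1. It rests on one geometric fact. A batch is selected with probability proportional to $e^{\theta\cdot(\phi(\tau_1)+\phi(\tau_2))}/\Phi(\theta)^2$, and it moves $\theta$ along $\phi(\tau_1)-\phi(\tau_2)$. Equal norms make these two directions orthogonal.

If batches came from a fixed off-policy sampler, step 2 would preserve $\mathcal N(0,\kappa\,\mathrm{Id})$. The factor $\Phi^2$ is therefore the entire effect of sampling on-policy. We write
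$$\bar P=\mathbb E_{\nu_0}P_\theta$$
for the long-run average sampler, which is the marginal of $Q$.

### 3.2 General Batches and Noise Distributions

For small steps, the same equilibrium arises without Gaussian noise, step normalization or a batch of size two. Let $\mathcal I(\theta)$ denote the Fisher matrix of $P_\theta$ in either model.

**Theorem 3.2.** *Fix a log-linear or tabular model, a batch size and an initial point. Update $\theta\gets\theta-\alpha\hat g$ with (1). Let $\alpha\to0$ with $\alpha\sigma^2/(2B')\to\kappa\in[0,\infty)$ and $\mathbb E\xi^4=O(\sigma^4)$. Then the iterate with index $\lfloor t/\alpha\rfloor$ converges in law, as a process, to the solution of*
$$d\theta_t=-\nabla J(\theta_t)\,dt+\sqrt{2\kappa\,\mathcal I(\theta_t)}\,dW_t.\tag{5}$$
*For a log-linear model with $\kappa>0$, the law of $\theta_t$ converges to $\nu_0$ in total variation as $t\to\infty$.*

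The proof is given in Appendix A.2. We call (5) the *diffusion limit*. Every statement below about $\nu_0$, $Q$ or $\bar P$ applies both to Algorithm 1 and to this limit.

### 3.3 Performance Analysis

For a single softmax, the transition can be read from (4).

**Theorem 3.3 (Sharp threshold).** *Consider a single softmax with $\theta\sim\nu_0$. Put $H_2=H_2(P^*)$, $c=e^{-H_2}$ and $P^{(2)}(x)=R(x)^2/\sum_yR(y)^2$. Then*
$$\bar P=\frac{P^*+c(e^\kappa-1)P^{(2)}}{1+c(e^\kappa-1)},\qquad \mathbb E\sum_xP_\theta(x)^2=\frac{ce^\kappa}{1+c(e^\kappa-1)}.$$
*In particular:*

*(a) Both $\mathbb E\max_xP_\theta(x)^2$ and $D_{TV}(\bar P,P^*)$ are at most $e^{\kappa-H_2}$.*

*(b) $\mathbb E[1-\max_xP_\theta(x)]\le e^{H_2-\kappa}$, and the law of $\arg\max_xP_\theta(x)$ is within $2e^{H_2-\kappa}$ of $P^{(2)}$ in total variation.*

The proof is given in Appendix B.1. The transition occurs in a window of constant width around $\kappa=H_2$. Below it, no object dominates and the average sampler is accurate, although individual iterates may not be. Above it, the policy is almost a point mass.

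The next result covers modes with many trajectories and shows the role of the backward policy.

**Theorem 3.4 (Traps and selection).** *Consider a log-linear model.*

*(a) Partition the trajectories into modes, with vector of $P_B$-probabilities $\omega$. Suppose that $\Delta\ge\Delta_{\rm out}$ across modes, and that the mean of $\Delta$ for two independent $P_B$-samples within any one mode is at most $\Delta_{\rm in}$. Then*
$$Q(\text{different modes})\le\epsilon:=\exp\big(H_2(\omega)-\kappa(\Delta_{\rm out}-\Delta_{\rm in})\big).$$
*In $n$ consecutive stationary iterations of Algorithm 1 with $\gamma=0$ and Gaussian noise, all sampled trajectories lie in one mode with probability at least $1-2n\epsilon$.*

*(b) For edge weights, put $\beta(\tau)=\sum_{t=1}^{T-1}\big(1-P_B(s_{t-1}|s_t)\big)$. Then*
$$\bar P(\tau)\le P_B(\tau)\exp\big(H_2(P_B)-(1-e^{-\kappa})\beta(\tau)\big).$$

The proof is given in Appendix B.2. By part (a), training can stay in one mode for exponentially many iterations, although by (2) that mode is not a local optimum. By part (b), noise suppresses trajectories along which the backward policy is uncertain. With exact gradients, every backward policy gives the same terminal law at the optimum. With noise, its design affects which objects are generated.

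We now turn to the tabular model, for which we do not have a closed form. Let $K$ bound the number of children of a state, and let $L=\max_\tau\log(1/P_B(\tau))$. For a function $F$ of the parameters, write
$$\langle F\rangle_t=\frac1t\int_0^t\mathbb EF(\theta_{t'})\,dt'.$$

**Theorem 3.5 (Strong noise).** *Let a tabular model follow (5) with $\kappa\ge16L$. From every initial point, including the optimum, and for all $t\ge e$,*
$$\Big\langle1-\max_\tau P_\theta(\tau)\Big\rangle_t\le34K^{5/2}\big(Te^{-\kappa/16}+|\mathcal S|\,t^{-1/4}\big).$$

The proof is given in Appendix C.2. For large $\kappa$, collapse sets in after a time polynomial in the size of the graph. For a single softmax with a uniform target we have $L=H_2=\log K$, so Theorem 3.3 shows that the required noise level is correct there up to a constant factor.

Weak noise is also destructive when trajectories are long.

**Theorem 3.6 (Weak noise).** *Let a tabular model follow (5) with any $\kappa>0$. Suppose that the initial state has two children, one of which leads to a trajectory $\tau_0$ with no further choices. Put $L_0=\log(1/P_B(\tau_0))$. From every initial point,*
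$$\limsup_{t\to\infty}\langle J\rangle_t\le L_0+2\kappa,$$
$$\limsup_{t\to\infty}\langle H(P_\theta)\rangle_t\le(2+\log K)\sqrt K\;T^{3/4}\left(\frac{\sqrt{L+2}\,(L_0+2\kappa+1)}{\kappa}\right)^{1/4}.$$

The proof is given in Appendix C.3. For fixed $K$ and $\kappa$, with $L=O(T)$ and $L_0=O(\log T)$, the trained policy has entropy $o(T)$, however large the entropy of $P_B$ is.

### 3.4 Removing the Bias

Step 3 of Algorithm 1 uses only the probabilities that the old and new policies assign to the current batch. Two values of its exponent give exact guarantees.

**Theorem 3.7.** *In the setting of Theorem 3.1, the following hold for every $\alpha$, every $\sigma>0$ and every initial point.*

*(a) If $\gamma=\frac12$, then $\frac1n\sum_{j\le n}P_{\theta_j}\to P_B$ almost surely. Hence the averaged terminal law converges to $P^*$. At equilibrium,*
$$\mathbb EJ(\theta)=H(P_B)-\mathbb EH(P_\theta)\le\frac\kappa2\,\mathrm{tr}\,\mathcal I(0).$$

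*(b) If $\gamma=1$, then $\frac1n\sum_{j\le n}\theta_j\to0$ almost surely. Hence the averaged weights converge to the optimum.*

The proof is given in Appendix B.3. For a single softmax, part (a) keeps the mean entropy at least $H(P^*)-\kappa/2$, whereas ordinary training collapses once $\kappa$ passes $H_2(P^*)$.

Without the test, neither kind of averaging is consistent in general. The averaged policy tends to $\bar P$, and by Theorem 3.1(b) the averaged weights tend to $2\kappa\,\mathbb E_{\bar P}\phi$.

### 3.5 Related Work

**GFlowNet training.** Niu et al. (2024) reduce gradient variance with a critic and the advantage estimator of Schulman et al. (2016), and Niu et al. (2026) improve how the critic is learned. Hu et al. (2026) relate stationarity to sampling accuracy. Brunswic (2026) studies gradient dynamics with a frozen backward policy, and Dall'Antonia et al. (2026) study on-policy dynamics with exact expectations. We study what persistent noise does to on-policy dynamics.

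**Policy-based RL.** Chung et al. (2021) and Mei et al. (2021) showed that stochastic on-policy updates can commit to a suboptimal action. Baudry et al. (2025) and Lattimore (2026) studied the effect of the learning rate on softmax bandits, the latter through a diffusion. In those problems the optimum is itself deterministic, whereas ours is interior. The weak signal received by rare modes is noted by d'Aliberti et al. (2026). We know of no earlier form of the law (3) or of the threshold in Theorem 3.3.

**Stationary laws of SGD.** Gaussian approximations near an optimum are standard (Mandt et al., 2017). State-dependent noise can attract SGD to regions where the noise vanishes (Chen et al., 2023), and stationary laws are known for diffusion models of some linear networks (Ziyin et al., 2023). The picture of a process that lingers in its slowest states goes back to trap models (Bouchaud, 1992).

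**Statistical physics and Monte Carlo.** The law (4) is a system of two coupled replicas (Franz and Parisi, 1997). Powers of a partition function also appear in partially annealed systems, where an explicit drift produces them (Coolen et al., 1993). Here no such drift is present. The normalized step is a Crank–Nicolson step, as used by Cotter et al. (2013), and the acceptance test is a Metropolis–Hastings rule (Hastings, 1970). The law $\nu_{1/2}$ is the Gaussian-channel form of stochastic localization (El Alaoui and Montanari, 2022).

## 4. Case Studies

We apply the theory to two kinds of environment used by Niu et al. (2024). Both studies are analytical.

### 4.1 Hyper-grid Modeling

The states are the points of $\{0,\dots,N-1\}^D$. Starting at the origin, the sampler either increments a coordinate or stops and returns the current point. At the origin, we let it decide whether to stop before choosing a coordinate. Dummy states make the graph graded.

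Fix $D\ge2$ and constants $\rho,\delta>0$. Assume that $\max R/\min R\le\rho$, and that the backward policy gives each parent of a grid point probability at least $\delta$. The reward of Niu et al. (2024) with a uniform backward policy satisfies this with $\rho=251$ and $\delta=1/D$.

**Corollary 4.1.** *As $N\to\infty$, the following hold uniformly over these rewards and backward policies.*

*(a) For edge weights, $D_{TV}(\bar P^\top,P^*)\to1$ whenever $\kappa N/\log N\to\infty$.*

*(b) For the tabular model in the diffusion limit, with any fixed $\kappa>0$ and any initialization,*
$$\liminf_{t\to\infty}D_{TV}\big(\langle P_\theta^\top\rangle_t,P^*\big)\longrightarrow1.$$

The proof is given in Appendix D.1. In both cases the sampler ends within distance $o(N)$ of the coordinate axes, wherever the reward places its modes. No fixed noise level is small enough for all grid sizes. By contrast, for edge weights and Gaussian noise, Algorithm 1 with $\gamma=\frac12$ has zero long-run average error on every grid.

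### 4.2 Sequence Design and the Role of $\lambda$

A trainable softmax chooses a class $k$ from a fixed finite set. A fixed part of the policy then appends $m$ uniform letters $z_j\in\{\pm1\}$. The reward is deterministic:
$$R(k,z)=R_0(k)\exp\Big(h\sum_{j=1}^mz_j\Big),\qquad h\neq0.$$
We train the softmax with the $\lambda$-advantage estimator, an exact critic and the leave-one-out baseline. Every $\lambda$ gives the same expected gradient, and $\lambda=1$ gives the trajectory-level estimate (1).

**Corollary 4.2.** *Fix $\kappa_0>0$ and take $\alpha=2(B-1)\kappa_0/(h^2m)$. Let $m\to\infty$ with $m(1-\lambda)\to a\in[0,\infty]$. The class logits converge to (5) with*
$$\kappa=\kappa_0\,\frac{1-e^{-2a}}{2a},$$
*read as $\kappa_0$ at $a=0$ and as $0$ at $a=\infty$.*

The proof is given in Appendix D.2. Suppose that $\kappa_0$ is well above the collision entropy of the classes. In this limit, training with $\lambda=1$ collapses onto one class at a time. With the same step size, any fixed $\lambda<1$ converges to the correct class probabilities. Estimators with the same mean can therefore lie on opposite sides of the transition.

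## 5. Conclusion, Limitations and Future Work

Gradient variance can trap on-policy GFlowNet training without any local optimum. For log-linear models with equal-norm features, its effect is exactly an attraction between pairs of samples. This determines the collapse threshold, the surviving modes, and a correction that removes the bias.

Our results need a constant step, a fixed backward policy, and noise that is independent of the trained choices. They do not cover neural policies, adaptive optimizers, or noise that vanishes at the optimum. The finite-step formula needs Gaussian noise and Algorithm 1, and the tabular results concern the diffusion limit. We do not bound the time needed to reach $\nu_\gamma$, so the averages in Theorem 3.7 may converge slowly when $\kappa$ is large. Mixing times, and an exact correction for the tabular model, remain open.

## A. Equilibrium

### A.1 Proof of Theorem 3.1

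Write $\phi_i=\phi(\tau_i)$, and let $G$ be the density of $\mathcal N(0,\kappa\,\mathrm{Id})$. Since $\Phi(\theta)\le e^{r\|\theta\|}$, the measure (3) can be normalized.

**A fixed batch.** If $v=0$, nothing moves. Otherwise,
$$\ell_1-\ell_2=\theta\cdot v+\xi_1-\xi_2 .$$
Put $u=\theta\cdot v/\|v\|$ and $q=\alpha\|v\|^2/4$. Step 2 leaves the component of $\theta$ orthogonal to $v$ unchanged and maps $u$ to
$$u'=\frac{1-q}{1+q}\,u-\frac{\alpha\|v\|}{2(1+q)}(\xi_1-\xi_2).$$
The last term is Gaussian with variance
$$\frac{2q\alpha\sigma^2}{(1+q)^2}=\kappa\Big(1-\Big(\frac{1-q}{1+q}\Big)^2\Big).$$
If $u\sim\mathcal N(0,\kappa)$, then $(u,u')$ is a centered Gaussian pair with equal variances, and is therefore exchangeable. So step 2 is reversible with respect to $G$.

Moreover, $v\cdot(\phi_1+\phi_2)=\|\phi_1\|^2-\|\phi_2\|^2=0$, so step 2 preserves $\theta\cdot(\phi_1+\phi_2)$. This has two consequences. Step 2 is also reversible with respect to $e^{\theta\cdot(\phi_1+\phi_2)}G(\theta)$. And the acceptance probability in step 3 equals $\min\{1,(\Phi(\theta)/\Phi(\theta'))^{2\gamma}\}$.

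That probability is the Metropolis rule for the additional weight $\Phi^{-2\gamma}$. Steps 2 and 3 together are therefore reversible with respect to
$$\Phi(\theta)^{-2\gamma}e^{\theta\cdot(\phi_1+\phi_2)}G(\theta).\tag{6}$$

**A random batch.** If $\theta\sim\nu_\gamma$, the joint density of $\theta$ and the batch is
$$\nu_\gamma(\theta)P_\theta(\tau_1)P_\theta(\tau_2)\propto P_B(\tau_1)P_B(\tau_2)\,\Phi(\theta)^{-2\gamma}e^{\theta\cdot(\phi_1+\phi_2)}G(\theta).\tag{7}$$
Given the batch, $\theta$ has density proportional to (6). Hence $\theta$ and the next iterate $\theta^+$ are exchangeable given the batch. This proves reversibility.

For $\gamma=0$, completing the square in (7) gives the conditional law in (b). Integrating out $\theta$ leaves the factor
$$e^{\kappa\|\phi_1+\phi_2\|^2/2}=e^{2\kappa r^2}e^{-\kappa\Delta(\tau_1,\tau_2)},$$
which gives (4).

Exchangeability also shows that $(\theta^+,\tau_1,\tau_2)$ has law (7). Given $\theta^+$, the old sample $\tau_2$ therefore has law $P_{\theta^+}$. The next sample is drawn from $P_{\theta^+}$ independently of it. This proves (c).

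**Convergence.** Fix a sequence of accepted batches with nonzero differences $v_1,\dots,v_j$. The resulting parameter is an affine function of the noise differences. The coefficient of the $i$th one is a nonzero multiple of $v_i$ plus a combination of $v_{i+1},\dots,v_j$. This affine image of Gaussian noise is thus nondegenerate on $\theta_0+\mathrm{span}(v_1,\dots,v_j)$. The probability of drawing and accepting the sequence is a positive function of the noises, bounded by one.

Choosing a spanning sequence shows that the chain is Lebesgue-irreducible. It is aperiodic because $\tau_1=\tau_2$ always has positive probability. An irreducible aperiodic chain with an invariant probability converges to it in total variation from almost every point (Tierney, 1994, Theorem 1). Birkhoff's theorem gives convergence of time averages from almost every point.

To cover every initial point, let $U_n$ be the span of the differences accepted by time $n$. By the same affine representation, given the batches and the acceptance decisions, $\theta_n$ is absolutely continuous on $\theta_0+U_n$. It suffices to show that $U_n=\mathbb R^d$ eventually, almost surely.

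There are finitely many possible spans. Fix a proper one, $U$. On $\theta_0+U$, consider the chain that rejects every batch with $v\notin U$. By (7), it is reversible for the restriction of the density (3), which has finite mass. By Poincaré recurrence, from almost every start it returns infinitely often to a bounded set. On that set, the original chain accepts a move outside $U$ with probability bounded below. Hence $U_n$ almost surely does not remain equal to $U$ forever. $\square$

### A.2 Proof of Theorem 3.2

Let $\psi(\tau)=\nabla\log P_\theta(\tau)$, which is bounded in both models, and let $\ell=\log(P_\theta/P_B)$. We have $\ell\le L$. Also $P_\theta(\ell<-y)\le e^{-y}$, because $\mathbb Ee^{-\ell}=1$. Thus $\nabla J=\mathbb E[\ell\psi]$ is bounded.

The noise in (5) can be written as $\sqrt{2\kappa}\sum_\tau\sqrt{P_\theta(\tau)}\,\psi(\tau)\,dW^\tau$ with independent Brownian motions $W^\tau$. The coefficients are smooth and bounded, so the equation is well posed and does not explode.

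Write $\psi_i=\psi(\tau_i)$, and let $\bar\psi$ be their batch mean. The part of $\hat g$ that contains the noise is $B^{-1}\sum_i\xi_i\psi_i$ for the TB baseline, and $(B-1)^{-1}\sum_i\xi_i(\psi_i-\bar\psi)$ for the leave-one-out baseline. In both cases it has mean zero given the trajectories, and covariance $\sigma^2\mathcal I/B'$. The rest of $\hat g$ is bounded on compact sets.

Conditionally on the past, and uniformly on compact sets, the increment $\zeta=-\alpha\hat g$ therefore satisfies
$$\alpha^{-1}\mathbb E\zeta=-\nabla J,\qquad\alpha^{-1}\mathbb E\zeta\zeta^\top\to2\kappa\mathcal I,\qquad\alpha^{-1}\mathbb E\|\zeta\|^4=O\big(\alpha^3(1+\sigma^4)\big)\to0.$$
Together with well-posedness, these conditions give convergence to (5) (Ethier and Kurtz, 1986, Theorem 7.4.1).

For a log-linear model, let $\mu=\nabla\log\Phi=\mathbb E_{P_\theta}\phi$. Since $\mathcal I=\nabla^2\log\Phi$ and $\mathrm{tr}\,\mathcal I=r^2-\|\mu\|^2$,
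$$\nabla\cdot\mathcal I=\nabla\,\mathrm{tr}\,\mathcal I=-2\mathcal I\mu.$$
Also $\nabla\log\nu_0=2\mu-\theta/\kappa$. For every smooth compactly supported $F$, it follows that
$$\frac\kappa{\nu_0}\nabla\cdot(\nu_0\mathcal I\nabla F)=-\theta^\top\mathcal I\nabla F+\kappa\,\mathrm{tr}(\mathcal I\nabla^2F).$$
By (2), the right side is the generator of (5) applied to $F$. Its integral against $\nu_0$ vanishes, so $\nu_0$ is invariant (Ethier and Kurtz, 1986, Theorem 4.9.17).

The diffusion is locally uniformly elliptic, so its transition densities are positive. Doob's theorem states that a process with an invariant probability and mutually equivalent transition laws converges in total variation from every point (Kulik and Scheutzow, 2015). $\square$

## B. Performance Analysis of Log-linear Models

### B.1 Proof of Theorem 3.3

Here $\Delta(x,y)=\mathbb I[x\ne y]$, so (4) becomes
$$Q(x,y)=\frac{P^*(x)P^*(y)\big(1+(e^\kappa-1)\mathbb I[x=y]\big)}{1+c(e^\kappa-1)}.$$
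Its marginal and its diagonal mass give the two identities.

The denominator is at least $1$, and $\max_xP_\theta(x)^2\le\sum_xP_\theta(x)^2$. This gives (a).

The denominator is also at least $ce^\kappa$, and $\max_xP_\theta(x)\ge\sum_xP_\theta(x)^2$. Hence both $\mathbb E[1-\max_xP_\theta(x)]$ and $D_{TV}(\bar P,P^{(2)})$ are at most $1/(ce^\kappa)$. A sample from $P_\theta$ differs from the maximizer with probability $1-\max_xP_\theta(x)$. The triangle inequality gives (b). $\square$

### B.2 Proof of Theorem 3.4

Let $\mathcal Z$ be the normalizing constant in (4).

(a) Keeping only pairs within a mode and applying Jensen's inequality gives $\mathcal Z\ge e^{-H_2(\omega)-\kappa\Delta_{\rm in}}$. Pairs in different modes have total weight at most $e^{-\kappa\Delta_{\rm out}}$. This bounds $Q$. The second claim follows from Theorem 3.1(c) and a union bound over the $2n-1$ consecutive pairs.

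(b) Diagonal pairs give $\mathcal Z\ge e^{-H_2(P_B)}$. For edge features, $\Delta(\tau,\tau')$ counts the levels at which the two trajectories use different edges.

Fix $\tau$ and generate $\tau'\sim P_B$ backward. Given the part already generated, $\tau'$ uses the edge $s_{t-1}\to s_t$ with probability at most $P_B(s_{t-1}|s_t)$. Therefore
$$\mathbb E_{\tau'}e^{-\kappa\Delta(\tau,\tau')}\le\prod_{t=1}^{T-1}\Big(1-(1-e^{-\kappa})\big(1-P_B(s_{t-1}|s_t)\big)\Big)\le e^{-(1-e^{-\kappa})\beta(\tau)}.$$
Finally, $\bar P(\tau)=P_B(\tau)\,\mathbb E_{\tau'}e^{-\kappa\Delta(\tau,\tau')}/\mathcal Z$. $\square$

### B.3 Proof of Theorem 3.7

(a) Draw $\theta\sim\nu_{1/2}$ and then $\tau\sim P_\theta$. The joint density is proportional to $P_B(\tau)e^{\theta\cdot\phi(\tau)}G(\theta)$. Its integral over $\theta$ is $P_B(\tau)e^{\kappa r^2/2}$. Thus $\tau\sim P_B$, and $\theta\mid\tau\sim\mathcal N(\kappa\phi(\tau),\kappa\,\mathrm{Id})$. Theorem 3.1(a) now gives the almost sure limit.

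Since $P_\theta$ is the conditional law of $\tau$, both $\mathbb EJ$ and $H(P_B)-\mathbb EH(P_\theta)$ equal the mutual information between $\tau$ and $\theta$. This is at most the mean KL divergence from the law of $\theta\mid\tau$ to any fixed law. Choosing $\mathcal N(\kappa\,\mathbb E_{P_B}\phi,\kappa\,\mathrm{Id})$ gives $\frac\kappa2\mathrm{tr}\,\mathcal I(0)$.

(b) The law $\nu_1$ is a centered Gaussian. Apply Theorem 3.1(a) to the coordinates of $\theta$. $\square$

## C. Performance Analysis of Tabular Models

### C.1 The Dynamics at One State

Let $\pi^*$ be the forward policy of $P_B$, and let $d(s)$ be the probability that $P_\theta$ visits $s$. Sums over $s$ run over states with at least two children, so $\sum_sd(s)\le T$.

At such a state, put $p=\mathrm{softmax}(\theta_s)$ and $C=\mathrm{diag}(p)-pp^\top$. For the action $a=(s\to s')$, define
$$w_a=-\log\pi^*(a|s)+J(s'),\qquad z_a=\log p_a+w_a,$$
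where $J(s')$ is the KL divergence between the two laws of the continuation from $s'$. Then $J(s)=\mathbb E_pz$.

We have $0\le w_a\le L$. Indeed, $J(s')$ is at most the largest negative log-probability of a continuation under $\pi^*$, and every continuation is part of a complete trajectory.

Differentiating the recursion $J(s)=\mathbb E_pz$ gives $\nabla_{\theta_s}J=d(s)Cz$. The Fisher block of $\theta_s$ is $d(s)C$. For a smooth function $F$ of $\theta_s$, the generator of (5) is therefore
$$\mathcal LF=d(s)\big[-\mathrm{Cov}_p(\nabla F,z)+\kappa\,\mathrm{tr}(C\nabla^2F)\big],\tag{8}$$
and the quadratic variation of $F$ grows at rate $2\kappa\,d(s)\mathrm{Var}_p(\nabla F)$.

### C.2 Proof of Theorem 3.5

**The leading action.** Fix $s$ and let $a$ be its most probable action. Define
$$\varepsilon=1-p_a,\qquad q_j=p_j/\varepsilon\ \ (j\ne a),\qquad\chi=\sum_{j\ne a}q_j^2,\qquad y_a=\log(Kp_a/\varepsilon)>0.$$
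The gradient $g=\nabla y_a$ has $g_a=1$ and $g_j=-q_j$. The Hessian is $-(\mathrm{diag}(q)-qq^\top)$ on the coordinates $j\ne a$. Hence
$$\mathrm{tr}(C\nabla^2y_a)\ge-\sum_{j\ne a}p_jq_j=-\varepsilon\chi.$$

Let $V=\mathrm{Var}_p(g)$. Conditioning on whether the action is $a$ gives the lower bound below, and $V\le\mathbb E_p(g-1)^2$ gives the upper bound:
$$p_a\varepsilon(1+\chi)^2\le V\le4\varepsilon.\tag{9}$$
The same conditioning gives
$$\mathrm{Cov}_p(g,z)=p_a\varepsilon(1+\chi)(z_a-\mathbb E_qz)-\varepsilon\,\mathrm{Cov}_q(q,z).$$
Here $z_a-\mathbb E_qz\le\log(p_a/\varepsilon)+H(q)+L\le y_a+L$. Also $\mathrm{Cov}_q(q,\log q)\ge0$ and $\mathrm{Cov}_q(q,w)\ge-\chi L$. Thus
$$\mathrm{Cov}_p(g,z)\le V(y_a+L)+\varepsilon\chi L.$$

By (9), $\varepsilon\chi/V\le\chi/(p_a(1+\chi)^2)$. If $p_a\ge\frac12$, this is at most $\frac12$. If $p_a<\frac12$, then $\chi\le p_a/\varepsilon<1$, and monotonicity of $\chi/(1+\chi)^2$ on $[0,1]$ bounds it by $\varepsilon\le1$.

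Note that $p_a\ge\frac12$ exactly when $y_a\ge\log K$. Define
$$\Psi(y)=\frac{y^2/2+2Ly}{\kappa}+\frac y2+\frac{\min(y,\log K)}2,$$
and let $\Psi'$ be its right derivative. Combining the estimates with (8) shows that, while $a$ is leading,
$$\mathcal Ly_a\ge-\kappa\,d(s)V\,\Psi'(y_a).$$

Let $y=\max_ay_a$, with ties broken in a fixed order. By Tanaka's formula, $dy$ is the differential of the leading coordinate plus that of a nondecreasing process.

**A test function.** Put $Y=\min(\kappa/4,\log t)$. Since $L\ge\log2$ and $t\ge e$, we have $Y\ge1$. Since $Y\le\kappa/4$ and $\kappa\ge16L$,
$$e^{\Psi(Y)}\le\sqrt K\,e^{3Y/4}.\tag{10}$$

Let $\eta$ equal $1$ on $[0,Y-1]$, $-M$ on $(Y-1,Y]$, and $0$ afterwards. Choose $M$ so that $\int_0^Y\eta e^{-\Psi}=0$. Because $\Psi(y)\ge y/2$, we have $M\le2e^{\Psi(Y)}$. Define $F$ by
$$F(0)=0,\qquad F'(y)=\kappa^{-1}e^{\Psi(y)}\int_0^y\eta e^{-\Psi}.$$
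Then $F'\ge0$, $F'$ vanishes beyond $Y$, and $\kappa(F''-\Psi'F')=\eta$. Moreover,
$$0\le F\le2Ye^{\Psi(Y)}/\kappa\le e^{\Psi(Y)}/2.$$

The derivative $F'$ is Lipschitz, so Itô's formula applies to $F(y)$. The nondecreasing term contributes nonnegatively, and we obtain
$$\mathbb E\int_0^td(s)V\,\eta(y)\,dt'\le e^{\Psi(Y)}/2.$$

On $\{y>Y-1\}$, (9) gives $V\le4Ke^{-y}\le4eKe^{-Y}$. Also $1\le\eta(y)+(M+1)\mathbb I[y>Y-1]$ and $M+1\le3e^{\Psi(Y)}$. Hence
$$\langle d(s)V\rangle_t\le e^{\Psi(Y)}\Big(\frac1{2t}+33Ke^{-Y}\langle d(s)\rangle_t\Big).$$

**Summing over states.** A union bound on ever leaving the leading actions gives $1-\max_\tau P_\theta(\tau)\le\sum_sd(s)\varepsilon_s$. By (9), $\varepsilon_s\le KV_s$. Using (10),
$$\Big\langle1-\max_\tau P_\theta(\tau)\Big\rangle_t\le\frac{K^{3/2}|\mathcal S|e^{3Y/4}}{2t}+33K^{5/2}Te^{-Y/4}.$$
Finally, $e^{3Y/4}\le t^{3/4}$, $e^{-Y/4}\le e^{-\kappa/16}+t^{-1/4}$ and $T\le|\mathcal S|$. $\square$

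### C.3 Proof of Theorem 3.6

**The logits grow sublinearly.** Since $z$ equals $\theta_s+w$ up to a constant, (8) gives
$$\mathcal L\|\theta_s\|^2=2d(s)\big[-\mathrm{Var}_p\theta_s-\mathrm{Cov}_p(\theta_s,w)+\kappa\,\mathrm{tr}\,C\big]\le L^2/8+2\kappa.$$
Thus $\mathbb E\|\theta_s\|=O(\sqrt t)$ at time $t$. The same bound holds at any stopping time bounded by $t$.

**The objective stays small.** At the initial state, let $p_0$ be the probability of choosing $\tau_0$, and let $u=\log(p_0/(1-p_0))$. For this action, $z_0=\log p_0+L_0$. Equation (8) gives $\mathcal Lu=-2p_0(z_0-J)$, and $\mathrm{Var}_p(\nabla u)=4p_0(1-p_0)$.

Take $F(u)=e^{-u}-u$. Then $F'=-1/p_0$ and $F''=(1-p_0)/p_0$, so
$$\mathcal LF=2(z_0-J)+4\kappa(1-p_0)^2\le2(L_0+2\kappa-J).$$
Apply Dynkin's formula with localization, and use $F\ge-|u|$ and $0\le J\le L$. This gives
$$\langle J\rangle_t\le L_0+2\kappa+O(t^{-1/2}).\tag{11}$$

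**A small objective forces low entropy.** Let $F_s=D_{KL}(\pi^*_s,p)$, where $\pi_s^*=\pi^*(\cdot|s)$. Its gradient is $p-\pi_s^*$ and its Hessian is $C$. Also $0\le F_s\le\log K+2\|\theta_s\|$. By (8) and the first step,
$$\kappa\Big\langle\sum_sd(s)\,\mathrm{tr}\,C^2\Big\rangle_t\le\Big\langle\sum_sd(s)\,\mathrm{Cov}_p(p-\pi_s^*,z)\Big\rangle_t+O(t^{-1/2}).$$

By Pinsker's inequality, each covariance is at most $\sqrt{D_{KL}(p,\pi_s^*)\,\mathrm{Var}_pz}$. The chain rule gives $\sum_sd(s)D_{KL}(p,\pi_s^*)=J$. The centered values $z_a-\mathbb E_pz$ are the martingale increments of $\ell=\log(P_\theta/P_B)$, so $\sum_sd(s)\mathrm{Var}_pz=\mathrm{Var}\,\ell$.

The bounds on $\ell$ in Appendix A.2 give $\mathbb E\ell_-\le1$, $\mathbb E\ell_-^2\le2$ and $\mathbb E\ell_+^2\le L(J+1)$. Hence $\mathrm{Var}\,\ell\le(L+2)(J+1)$. By Cauchy–Schwarz,
$$\kappa\Big\langle\sum_sd(s)\,\mathrm{tr}\,C^2\Big\rangle_t\le\sqrt{L+2}\,\big(\langle J\rangle_t+1\big)+O(t^{-1/2}).\tag{12}$$

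Let $\varepsilon=1-\max_ap_a$. The leading diagonal entry of $C$ gives $\mathrm{tr}\,C^2\ge\varepsilon^2/K^2$. The binary entropy of $\varepsilon$ is at most $2\sqrt\varepsilon$, so $H(p)\le(2+\log K)\sqrt\varepsilon$. Since $H(P_\theta)=\sum_sd(s)H(p)$, Hölder's inequality yields
$$\langle H(P_\theta)\rangle_t\le(2+\log K)\sqrt K\,T^{3/4}\Big\langle\sum_sd(s)\,\mathrm{tr}\,C^2\Big\rangle_t^{1/4}.$$
Substituting (12) and (11) completes the proof. $\square$

## D. Case Studies

### D.1 Proof of Corollary 4.1

Let $u(x)=\sum_ix_i-\max_ix_i$ be the distance from $x$ to the nearest coordinate axis. At most $DNk^{D-1}$ points satisfy $u(x)<k$. Therefore
$$P^*(u<k)\le\rho D(k/N)^{D-1},$$
which tends to zero when $k=o(N)$. It suffices to find $k=o(N)$ for which the trained sampler gives $\{u\ge k\}$ vanishing probability.

A trajectory to $x$ takes at most $\max_ix_i$ steps along an axis before leaving it. It therefore visits at least $u(x)$ grid points with two or more parents. At each of them, every backward probability is at most $1-\delta$. Consequently,
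$$-\log P_B(\tau)\ge\beta(\tau)\ge\delta\,u(x).$$
The trajectory $\tau_0$ that stops at the origin has $P_B(\tau_0)\ge1/(\rho N^D)$.

(a) We have $e^{H_2(P_B)}\le P_B(\tau_0)^{-2}$. Theorem 3.4(b) gives
$$\bar P(u\ge k)\le\rho^2N^{2D}e^{-\delta(1-e^{-\kappa})k}.$$
Take $k=\big\lceil(2D+1)\log N/(\delta(1-e^{-\kappa}))\big\rceil$. The bound is then at most $\rho^2/N$, and $k=o(N)$ by the assumption on $\kappa$.

(b) Here $K\le D+1$, $T=O(N)$, $L=O(N)$ and $L_0=O(\log N)$. Since $\mathbb E_{P_\theta}[-\log P_B]=J+H(P_\theta)$, Theorem 3.6 gives
$$\limsup_{t\to\infty}\langle\mathbb E_{P_\theta}u\rangle_t=O\big(N^{7/8}(\log N)^{1/4}\big).$$
Apply Markov's inequality with $k=\lceil N^{9/10}\rceil$. $\square$

### D.2 Proof of Corollary 4.2

Transitions are deterministic and the critic is exact, so each temporal-difference error equals the corresponding advantage. The advantage of class $k$ is $\log(P_\theta(k)/P^*(k))$ plus a term that does not depend on $k$. The advantage of the letter $z_j$ is $-hz_j$.

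Up to a common term, which the baseline cancels, the estimated advantage at the root is
$$\log\frac{P_\theta(k)}{P^*(k)}+\xi,\qquad\xi=-h\sum_{j=1}^m\lambda^jz_j.$$
This noise is centered and independent of $k$. It has variance $\sigma^2=h^2\sum_{j=1}^m\lambda^{2j}$ and satisfies $\mathbb E\xi^4\le3\sigma^4$. Finally,
$$\frac{\alpha\sigma^2}{2(B-1)}=\frac{\kappa_0}m\sum_{j=1}^m\lambda^{2j}\longrightarrow\kappa_0\,\frac{1-e^{-2a}}{2a}.$$
Theorem 3.2 applies to the single softmax over classes. $\square$
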